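\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,pifont,cite}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\res}{\mathbf{e}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\hde}{\widehat{\Delta}}
\newcommand{\cirone}{\text{\ding{172}}}
\newcommand{\cirtwo}{\text{\ding{173}}}
\allowdisplaybreaks

\begin{document}
\title{Convergence of Predictively Coded Federated Learning via a Single Mean--Variance Estimate}
\author{Claude}
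\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive coding lets the workers in federated learning upload a quantized prediction residue in place of a model.
Yue, Jin, Wong, and Dai stated a convergence bound for this scheme on smooth nonconvex objectives.
In this paper, we give a short analysis that rests on one estimate for the mean and variance of a local update.
The published statement cannot be proved exactly as printed: we show that it fails for a predictor and an unbiased quantizer taken from the original scheme.
For unbiased quantization, which the original proof also uses, we prove it over the entire published range of learning rates, with the noise term multiplied by an explicit factor.
This factor is less than three, tends to one with the learning rate, and is optimal to first order.
The printed bound holds unchanged for convex objectives, and for all smooth objectives once the learning rate limit is lowered by an absolute constant factor.
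\end{abstract}

\section{Introduction}
Federated learning trains one model on data held by many workers.
Two common ways to save uplink bandwidth are to take several local steps of stochastic gradient descent (SGD) between uploads~\cite{fedavg} and to quantize each upload~\cite{qsgd}.
Yue et al.~\cite{yue} combined them with predictive coding, so that a worker quantizes only the part of its model that the server cannot predict.
Their main result~\cite[Theorem~1]{yue} bounds the average squared gradient norm in terms of the product of the prediction and quantization error ratios.

The difficulty in the analysis is that the local steps are dependent.
The proof in~\cite{yue} estimates four auxiliary quantities.
Three times, it splits a sum of stochastic gradients into true gradients and noise and treats the two parts as orthogonal.
However, early noise moves the point at which later gradients are evaluated, so the parts are correlated.
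In this paper, we split a local update into its conditional mean and its fluctuation, which are orthogonal by definition.
We make three contributions.
\begin{enumerate}
\item We give a half-page convergence proof (Theorem~\ref{thm:main}). One estimate controls the local drift, the sampling noise, and the quantization noise. No virtual sequence or auxiliary parameter to be tuned is needed.
\item Our bound differs from the printed one by a factor $A\in[1,3)$ on the noise term. We show that the printed statement is false, and that $A$ is the smallest possible correction to first order (Proposition~\ref{prop:counter}).
\item We give conditions under which the printed bound holds with its exact constants (Corollary~\ref{cor:exact}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier analyses, and Section~\ref{sec:model} describes the scheme.
Sections~\ref{sec:analysis} and~\ref{sec:tight} state the upper and lower bounds, and Section~\ref{sec:conclusion} concludes.
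The proofs are in the appendices.

\section{Related Work}\label{sec:related}
\subsection{Local Updates with Compression}
Stich~\cite{stich} and Wang and Joshi~\cite{coop} analyzed local SGD by following the average of the local models between uploads.
Reisizadeh et al.~\cite{fedpaq} added unbiased quantization of the updates in FedPAQ, and Haddadpour et al.~\cite{fedcom} sharpened the rates.
The latter analysis and~\cite{yue} are the closest to ours.
From them we keep the use of one descent inequality per round and the polarization of its inner product.

A valid way to handle dependent local steps is to separate gradients from noise at the cost of a factor of two, as Karimireddy et al.~\cite{scaffold} do.
Used here, it would double the leading noise term and narrow the range of learning rates.
Recent analyses of more general settings~\cite{hew,abc} pass through separate lemmas for the drift and for the variance of an update.
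We know of no other proof of the theorem in~\cite{yue}.
Compared to these routes, ours needs one estimate and keeps the published leading constants.

\subsection{Mean and Variance of Local Iterates}
The individual tools in our proof are known.
Hardt et al.~\cite{hardt} studied SGD through the Lipschitz constant of the gradient step.
Woodworth et al.~\cite{woodworth} bounded the variance of local iterates on convex objectives, and Wang et al.~\cite{unreasonable} treated a round through the bias and variance of its update.
The variance recursion that we use appears for smooth objectives in Karbalayghareh et al.~\cite[Appendix~B]{ota}, and a related argument appears in~\cite{tovmasyan}.
We reprove the recursion in two lines and observe that it supplies all the noise estimates required in~\cite{yue}.
Our counterexample follows~\cite{woodworth,glasgow} in using a piecewise quadratic objective and many workers.
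Those works exploit the bias of local iterates, whereas we exploit the growth of their variance near a saddle point.

\section{System Model}\label{sec:model}
\subsection{Federated Learning Model}
We work in the i.i.d.\ setting of~\cite[Theorem~1]{yue}, where all $M$ workers have the same objective $f:\mathbb{R}^d\to\mathbb{R}$.
In round $k$, worker $m$ starts from the global model, $\w_m^{(k,0)}=\w^{(k)}$, and computes
\begin{equation}
\w_m^{(k,t+1)}=\w_m^{(k,t)}-\eta\,\tilde{\g}_m^{(k,t)},\qquad 0\leqslant t<\tau,
\end{equation}
where $\eta>0$ is the learning rate and $\tilde{\g}_m^{(k,t)}$ is a mini-batch gradient.
Its update is $\Delta_m^{(k)}\triangleq\w^{(k)}-\w_m^{(k,\tau)}$.
The initial model is deterministic or square integrable, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Compression Model}
The worker and the server share a prediction $\widetilde{\w}_m^{(k,\tau)}$, whose mode the worker may select and signal.
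The worker uploads the quantized residue $Q(\res_m^{(k)})$, where $\res_m^{(k)}\triangleq\w_m^{(k,\tau)}-\widetilde{\w}_m^{(k,\tau)}$.
The server averages the reconstructions $\widetilde{\w}_m^{(k,\tau)}+Q(\res_m^{(k)})$.
With the quantization error $\eps_m^{(k)}\triangleq Q(\res_m^{(k)})-\res_m^{(k)}$, the global step is
\begin{equation}\label{eq:step}
\hde^{(k)}\triangleq\w^{(k)}-\w^{(k+1)}=\frac1M\sum_{m=1}^M\big(\Delta_m^{(k)}-\eps_m^{(k)}\big).
\end{equation}
Entropy coding is lossless and does not affect~\eqref{eq:step}.

\section{Analysis of Algorithm}\label{sec:analysis}
\subsection{Assumptions}
We number the first five assumptions as in~\cite{yue}.
The \emph{history} of round $k$ is everything generated before its local steps begin.

\begin{Assumption}\label{as:lower}
The objective has a finite minimum $f^*$.
\end{Assumption}
\begin{Assumption}\label{as:smooth}
The gradient $\nabla f$ is $L$-Lipschitz, where $L>0$.
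\end{Assumption}
\begin{Assumption}\label{as:grad}
The noise $\tilde{\g}_m^{(k,t)}-\nabla f(\w_m^{(k,t)})$ has zero mean given all earlier steps, and its mean squared norm is at most $\sigma^2$.
\end{Assumption}
\begin{Assumption}\label{as:pred}
Every coordinate of $\res_m^{(k)}$ has a symmetric law, and $\E\|\res_m^{(k)}\|^2\leqslant p\,\E\|\Delta_m^{(k)}\|^2$.
\end{Assumption}
\begin{Assumption}\label{as:quant}
For every input $\va$, the quantizer satisfies $\E\|Q(\va)-\va\|^2\leqslant q\|\va\|^2$.
\end{Assumption}
The proof in~\cite{yue} also uses independence across workers and unbiased quantization, which we state explicitly.
\begin{Assumption}\label{as:unbiased}
Given the history, the workers act independently. The error $\eps_m^{(k)}$ has zero mean given the history and the mini-batches of worker $m$.
\end{Assumption}
In~\cite{yue}, unbiasedness is said to follow from the symmetry in Assumption~\ref{as:pred}.
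Remark~\ref{rem:bias} shows that it has to be assumed.
The proof of Theorem~\ref{thm:main} does not use the symmetry.

\subsection{Convergence Analysis}
Let $F\triangleq\E f(\w^{(0)})-f^*$ and $\gamma\triangleq L^2\eta^2\tau(\tau-1)/2$, and define
\begin{align}
\Gamma&\triangleq\gamma+L\eta\tau\Big(\frac{qp}{M}+1\Big),\\
B&\triangleq L\eta\Big(\frac{qp+1}{M}+\frac{L\eta(\tau-1)}{2}\Big)\sigma^2.
\end{align}
In this notation, \cite[Theorem~1]{yue} asserts that $\Gamma\leqslant1$ implies
\begin{equation}\label{eq:printed}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\w^{(k)})\|^2\leqslant\frac{2F}{\eta\tau K}+B.
\end{equation}
Let $\rho\in[1,1+L\eta]$ be a Lipschitz constant of the gradient step $\Phi(\w)\triangleq\w-\eta\nabla f(\w)$.
The choice $\rho=1+L\eta$ is always valid.
We define the noise amplification factor
\begin{equation}
A\triangleq\frac1\tau\sum_{j=0}^{\tau-1}\rho^{2j}.
\end{equation}

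\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:lower}--\ref{as:unbiased} hold and let $\Gamma\leqslant1$. For every $K\geqslant1$,
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\w^{(k)})\|^2\leqslant\frac{2F}{\eta\tau K}+AB.
\end{equation}
\end{Theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{Remark}\label{rem:size}
The condition $\Gamma\leqslant1$ forces $L\eta(\tau-1)<3/4$, and $\exp(2u)\leqslant1+5u$ on $[0,3/4]$ by convexity.
Hence $\rho^{2j}\leqslant1+5L\eta j$ for $j<\tau$, and
\begin{equation}\label{eq:size}
1\leqslant A\leqslant1+\tfrac52L\eta(\tau-1)<3.
\end{equation}
Thus~\eqref{eq:printed} and~\eqref{eq:main} differ only in terms of order $\eta^2$ and higher.
The convergence rate and the role of the product $qp$ are as claimed in~\cite{yue}.
\end{Remark}

\begin{Corollary}\label{cor:exact}
Under Assumptions~\ref{as:lower}--\ref{as:unbiased}, the printed bound~\eqref{eq:printed} holds in each of the following cases:
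(i)~$\Gamma\leqslant1$, and $f$ is convex or $\tau=1$ or $\sigma=0$;
(ii)~$\Gamma+19(A-1)\leqslant1$, which is satisfied whenever $\Gamma\leqslant1/49$.
\end{Corollary}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

\begin{Remark}\label{rem:bias}
Assumptions~\ref{as:lower}--\ref{as:quant} alone do not give convergence.
The deterministic quantizer of~\cite{yue}, with level parameter $s$ and scaling $\kappa>2s$, always returns zero, so it has $q=1$.
Take $f(w)=w^2/2$, $\sigma=0$, a uniformly random start $w^{(0)}\in\{-1,1\}$, and the global model as the prediction.
The residues are symmetric, but the model never moves.

A weaker form of unbiasedness does suffice, with a loss in the constants.
Suppose that $\eps_m^{(k)}$ has zero mean given only the history, as happens for an odd quantizer and a conditionally symmetric residue vector.
Then the terms carrying $1/M^2$ in~\eqref{eq:second} at most double, and Theorem~\ref{thm:main} holds with $M/2$ in place of $M$ in $\Gamma$ and $B$.
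\end{Remark}

\section{Tightness Results}\label{sec:tight}
We first locate the gap in the original proof.
Writing $\g_j$ and $\tilde{\g}_j$ for the true and stochastic gradients of one worker, its bounds on the terms $T_3$ and $T_4$ use
\begin{equation}\label{eq:wrong}
\E\Big\|\sum_{j<t}\tilde{\g}_j\Big\|^2\leqslant t\sum_{j<t}\E\|\g_j\|^2+t\sigma^2.
\end{equation}
Let $f(w)=-w^2/2$ on $[-1,1]$, start at zero, and let the noise be independent uniform signs.
For $t=2$ and $0<\eta<1$, the left side is $(1+\eta)^2+1$, which exceeds the right side $2\eta^2+2$.
The next result shows that no other argument can close this gap.

\begin{Proposition}\label{prop:counter}
Let $L=\sigma=p=1$ and $\rho=1+\eta$.
\begin{enumerate}
\item[(i)] There is an instance satisfying Assumptions~\ref{as:lower}--\ref{as:unbiased} and $\Gamma\leqslant1$ for which~\eqref{eq:printed} is false. It uses prediction mode~1 and the stochastic quantizer of~\cite{yue}.
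\item[(ii)] Fix $\eta,\tau$ with $\eta\tau\leqslant1/2$ and any $C<(1-3\gamma)A$. There is an instance satisfying Assumptions~\ref{as:lower}--\ref{as:unbiased} and $\Gamma=1$ for which~\eqref{eq:main} is false with $C$ in place of $A$.
\end{enumerate}
\end{Proposition}
\begin{proof}See Appendix~\ref{app:counter}.\end{proof}

\begin{Remark}
For fixed $\tau$, we have $\gamma=\mathcal{O}(\eta^2)$.
The best possible factor is therefore $1+\eta(\tau-1)+\mathcal{O}(\eta^2)$, which agrees with $A$ to first order.
In particular, the printed statement fails for every $\tau\geqslant2$.
For example, $\tau=2$ and $\eta=0.1$ give $A=1.105$ and $(1-3\gamma)A>1.07$.
The instances rely on coarse quantization and do not contradict the uncompressed result in~\cite{coop}.
\end{Remark}

\section{Conclusion}\label{sec:conclusion}
We have derived the convergence of predictively coded federated learning from one estimate for the mean and variance of a local update.
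The result is the theorem of~\cite{yue} with a factor less than three on its noise term.
We have also shown that a correction is necessary and that ours is optimal to first order.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Fix a round and omit its index $k$.
Let $\overline X$ denote the conditional mean of $X$ given the history, and let $\Var X\triangleq\E\|X-\overline X\|^2$.
For any $\va$ determined by the history,
\begin{equation}\label{eq:pyth}
\E\|X-\va\|^2=\E\|\overline X-\va\|^2+\Var X.
\end{equation}
All moments below are finite because $\nabla f$ grows at most linearly.
Put $\g=\nabla f(\w)$, $G=\E\|\g\|^2$, and
\[
\vmu_m^{(t)}=\overline{\nabla f(\w_m^{(t)})},\qquad S_m=\sum_{t<\tau}\E\|\vmu_m^{(t)}\|^2,
\]
and let $S$ be the average of the $S_m$.

\emph{The estimate.}
The partial update $\Delta_m^{(t)}=\w-\w_m^{(t)}$ has conditional mean $\eta\sum_{j<t}\vmu_m^{(j)}$.
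Its variance is that of $\w_m^{(t)}$, which starts at zero and satisfies
\begin{align*}
\Var\w_m^{(t+1)}
&\overset{\cirone}{\leqslant}\E\big\|\w_m^{(t+1)}-\Phi(\overline{\w}_m^{(t)})\big\|^2\\
&\overset{\cirtwo}{\leqslant}\rho^2\Var\w_m^{(t)}+\eta^2\sigma^2,
\end{align*}
where $\cirone$ is~\eqref{eq:pyth}, and $\cirtwo$ holds because $\w_m^{(t+1)}$ is $\Phi(\w_m^{(t)})$ plus fresh zero-mean noise.
Since $\rho\geqslant1$, we have $\sum_{j<t}\rho^{2j}\leqslant tA$ for $t\leqslant\tau$.
Applying Cauchy--Schwarz to the mean and unrolling the variance gives
\begin{equation}\label{eq:key}
\E\|\overline{\Delta}_m^{(t)}\|^2\leqslant\eta^2tS_m,\qquad
\Var\Delta_m^{(t)}\leqslant\eta^2tA\sigma^2.
\end{equation}

\emph{The global step.}
By Jensen's inequality, smoothness, and~\eqref{eq:key},
\begin{equation}\label{eq:drift}
\E\|\vmu_m^{(t)}-\g\|^2\leqslant L^2\E\|\Delta_m^{(t)}\|^2\leqslant L^2\eta^2t(S_m+A\sigma^2).
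\end{equation}
The conditional mean of $\hde$ is $\frac{\eta}{M}\sum_{m,t}\vmu_m^{(t)}$.
Summing the identity $2\langle\g,\vmu\rangle=\|\g\|^2+\|\vmu\|^2-\|\vmu-\g\|^2$ over these terms yields
\begin{equation}\label{eq:first}
2\,\E\langle\g,\hde\rangle\geqslant\eta\big[\tau G+S-\gamma(S+A\sigma^2)\big].
\end{equation}
For the second moment,
\begin{align}
\E\|\hde\|^2
&\overset{\cirone}{=}\E\Big\|\frac1M\sum_m\overline{\Delta}_m\Big\|^2\nonumber\\
&\qquad+\frac1{M^2}\sum_m\big(\Var\Delta_m+\E\|\eps_m\|^2\big)\nonumber\\
&\overset{\cirtwo}{\leqslant}\eta^2\tau\Big[S+\frac{A\sigma^2+qp\,(S+A\sigma^2)}{M}\Big],\label{eq:second}
\end{align}
where $\cirone$ uses~\eqref{eq:step}, \eqref{eq:pyth}, and Assumption~\ref{as:unbiased}, and $\cirtwo$ uses convexity, $\E\|\eps_m\|^2\leqslant qp\,\E\|\Delta_m\|^2$, and~\eqref{eq:key} at $t=\tau$.

\emph{Descent.}
Smoothness gives $f(\w-\hde)\leqslant f(\w)-\langle\g,\hde\rangle+\frac L2\|\hde\|^2$ \cite[Lemma~1.2.3]{nesterov}.
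Inserting~\eqref{eq:first} and~\eqref{eq:second},
\begin{equation}\label{eq:round}
\frac{2}{\eta\tau}\E\big[f(\w)-f(\w-\hde)\big]\geqslant G+(1-\Gamma)\frac S\tau-AB.
\end{equation}
The middle term is nonnegative.
Averaged over $k<K$, the left side telescopes to at most $2F/(\eta\tau K)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:exact}}\label{app:exact}
\begin{proof}
(i) If $\tau=1$ then $A=1$, and if $\sigma=0$ then $B=0$.
A convex $L$-smooth function satisfies \cite[Theorem~2.1.5]{nesterov}
\[
\|\nabla f(\va)-\nabla f(\vb)\|^2\leqslant L\langle\nabla f(\va)-\nabla f(\vb),\va-\vb\rangle.
\]
As $L\eta\leqslant1$, expanding $\|\Phi(\va)-\Phi(\vb)\|^2$ shows that we may take $\rho=1$, so $A=1$.

(ii) We retain the middle term of~\eqref{eq:round}.
Let $n=\lceil\tau/4\rceil$, so that $n-1\leqslant(\tau-1)/4$.
Average $\|\g\|^2\leqslant2\|\vmu_m^{(t)}\|^2+2\|\vmu_m^{(t)}-\g\|^2$ over all $m$ and all $t<n$.
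By~\eqref{eq:drift} and $\gamma\leqslant1$,
\[
G\leqslant\frac{2S}{n}+L^2\eta^2(n-1)(S+A\sigma^2)\leqslant\frac{9S}{\tau}+\frac{AB}{2}.
\]
With $\theta=(1-\Gamma)/18$, the right side of~\eqref{eq:round} is thus at least $(1+2\theta)G-(1+\theta)AB$.
The hypothesis gives $A-1\leqslant18\theta/19\leqslant\theta/(1+\theta)$, so this is at least $(1+2\theta)(G-B)$.
Averaging over $k$ and dividing by $1+2\theta\geqslant1$ proves~\eqref{eq:printed}.
Finally, if $\Gamma\leqslant1/49$, then~\eqref{eq:size} gives $19(A-1)\leqslant48\,\Gamma\leqslant1-\Gamma$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
\begin{proof}
We place the sampling noise along the unstable direction of a saddle point, where the local steps amplify it.
The quantizer then transfers it to the stable directions.

\emph{The instance.}
Let $\eta\tau\leqslant1/2$, $d\geqslant2$, and $\vv=d^{-1/2}(1,\dots,1)^\top$.
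Write $\w=\x+y\vv$ with $\x\perp\vv$, and set $f(\w)=\frac12\|\x\|^2+\psi(y)$, where
\[
\psi(y)=\begin{cases}-y^2/2,&|y|\leqslant1,\\ (|y|-2)^2/2-1,&|y|>1.\end{cases}
\]
This function is even and $1$-smooth, with $f^*=-1$.
Every worker holds the two data points $z=\pm1$, has the loss $f(\w)+z\langle\vv,\w\rangle$, and draws one point uniformly at each step.
We start at $\w^{(0)}=0$, so $F=1$.
We use mode~1 of~\cite{yue}, namely $\widetilde{\w}_m^{(k,\tau)}=\w^{(k)}$, so that $\res_m^{(k)}=-\Delta_m^{(k)}$ and $p=1$.

For~(i), we use the stochastic quantizer of~\cite{yue,qsgd} with $s=\kappa=1$ and the Euclidean norm.
Independently for each $i$, it outputs $\|\va\|\operatorname{sign}(a_i)$ with probability $|a_i|/\|\va\|$, and zero otherwise.
Its error $\eps$ has independent centered coordinates and $\E\|\eps\|^2=\|\va\|\|\va\|_1-\|\va\|^2$, so we may take $q=\sqrt d$.
For~(ii), we use $Q(\va)=\va\pm\sqrt q\,\|\va\|\boldsymbol{u}$, with a uniform sign and a fixed unit vector $\boldsymbol{u}\perp\vv$.

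In both cases $\E\langle\eps,\vv\rangle^2\leqslant\|\va\|^2$, since this quantity equals $\E\|\eps\|^2/d$ in~(i) and zero in~(ii).
Using $\|\va\|\|\va\|_1\geqslant\sqrt d\,\langle\va,\vv\rangle^2$, the part of $\eps$ orthogonal to $\vv$ satisfies
\begin{equation}\label{eq:perp}
\E\|\eps^\perp\|^2\geqslant
\begin{cases}q\langle\va,\vv\rangle^2-2\|\va\|^2&\text{in (i)},\\ q\|\va\|^2&\text{in (ii)}.\end{cases}
\end{equation}
Because $f$ is even and $Q(-\va)$ has the law of $-Q(\va)$, the whole process has the same law as its negative.
The residues are therefore symmetric, and Assumptions~\ref{as:lower}--\ref{as:unbiased} hold.

\emph{One worker.}
From $\x+y\vv$, the update is $\Delta=(1-r)\x+\delta(y)\vv$, where $r=(1-\eta)^\tau$ and the function $\delta$ depends on the samples $z_0,\dots,z_{\tau-1}$.
Since $\rho^\tau\leqslant\sqrt{\mathrm e}<2$, the map $y\mapsto y-\delta(y)$ is $2$-Lipschitz.
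From $y=0$, the $\vv$-coordinate after $t$ steps has magnitude at most $\rho^t-1\leqslant1$, so it evolves linearly and $\delta(0)=\eta\sum_{j<\tau}\rho^jz_{\tau-1-j}$.
Hence
\begin{equation}\label{eq:delta}
|\delta(0)|\leqslant1,\quad\E\,\delta(0)=0,\quad\E\,\delta(0)^2=\eta^2\tau A.
\end{equation}

\emph{Many workers.}
Fix $\eta$, $\tau$, $c=q/M$, and the round $k$, and let $M\to\infty$.
We have $\|\Delta_m^{(k)}\|\leqslant3\|\w^{(k)}\|+1$ and $\E\|\hde^{(k)}\|^2\leqslant(1+c)\E\|\Delta_1^{(k)}\|^2$.
By induction on $k$, $\E\|\Delta_1^{(k)}\|^2$ is bounded uniformly in $M$ and $d$.

The coordinate $y^{(k+1)}$ is an average of $M$ conditionally independent copies of $y^{(k)}-\delta(y^{(k)})+\langle\eps,\vv\rangle$.
Their conditional mean has magnitude at most $2|y^{(k)}|$, so
\[
\E(y^{(k+1)})^2\leqslant4\,\E(y^{(k)})^2+\tfrac2M\E\|\Delta_1^{(k)}\|^2.
\]
Thus $\E(y^{(k)})^2\to0$ for each $k$.
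As $\delta$ is $3$-Lipschitz, \eqref{eq:delta} gives $\E\langle\res_1^{(k)},\vv\rangle^2\to\eta^2\tau A$.

Let $X_k=\E\|\x^{(k)}\|^2$.
The vector $\x^{(k+1)}$ is $r\x^{(k)}$ plus the average of the errors $\eps_m^\perp$, so~\eqref{eq:perp} yields
\[
X_{k+1}=r^2X_k+\tfrac1M\E\|\eps_1^\perp\|^2\geqslant\lambda X_k+c\eta^2\tau A-o(1).
\]
Here $\lambda=r^2$ in~(i), and $\lambda=c/(1+c)\leqslant r^2+c(1-r)^2$ in~(ii).
Therefore
\[
\liminf_{M\to\infty}X_k\geqslant(1-\lambda^k)X_*,\qquad X_*\triangleq\frac{c\eta^2\tau A}{1-\lambda}.
\]
Also $\|\nabla f(\w)\|\geqslant\|\x\|$ and $B\to B_*\triangleq c\eta+\gamma/\tau$.
If $X_*>CB_*$, then choosing first $K$ and then $M$ large violates~\eqref{eq:main} with $C$ in place of $A$.

\emph{Parameters for (i).}
Take $\eta=1/(2\tau)$, $M=4n$, and $d=9n^2$, so that $c=3/4$.
Then $\Gamma\leqslant\frac18+\frac78=1$ and $B_*\leqslant\eta$.
As $\tau\to\infty$, we have $A\to\mathrm e-1$ and $r^2\to1/\mathrm e$, so
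\[
\frac{X_*}{\eta}=\frac38\cdot\frac{A}{1-r^2}\longrightarrow\frac{3\mathrm e}{8}>1.
\]
Hence $X_*>B_*$ for any sufficiently large fixed $\tau$.

\emph{Parameters for (ii).}
Choose $c>0$ with $(1+c)\eta\tau=1-\gamma$, so that $\Gamma=1$ and $X_*=(1-\gamma)c\eta A$.
Since $\tau B_*=1-\eta\tau\geqslant1/2$, we have $c\eta=B_*-\gamma/\tau\geqslant(1-2\gamma)B_*$.
Hence $X_*\geqslant(1-3\gamma)AB_*>CB_*$.
\end{proof}

\begin{Remark}
Imposing Assumption~\ref{as:pred} conditionally on the history would not rescue~\eqref{eq:printed}.
To see this, change only the predictor in~(i).
If $|y^{(k)}|\leqslant1/5$, the $\vv$-coordinate stays in $[-1,1]$ during the round, and predicting $r\x^{(k)}+\rho^\tau y^{(k)}\vv$ leaves the residue $-\delta(0)\vv$.
Otherwise, let the worker signal which of its $2^\tau$ possible final models occurred, leaving the residue zero.
The residue is now conditionally symmetric.
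It is either zero or the negative of the centered update, so $p=1$.
We still have $\E\langle\res_1^{(k)},\vv\rangle^2\to\eta^2\tau A$, and the proof of~(i) applies.
\end{Remark}

\end{document}
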